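# Cost Barriers to Conservative Improvement of Atomic Overflow Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.**
**Problem Definition:** Sun, Dai, and Shi (2024) train inpatient overflow policies by proximal policy optimization (PPO), deciding on waiting patients one at a time through "atomic actions." Their guarantee concerns a single small update. We ask whether repeated small improvements must approach the optimal cost, even within a constant factor.

**Methodology/Results:** We construct two families of hospitals, both with one-night stays, in which they cannot. Fix $\delta\in(0,1)$, and call an update conservative if it moves each action distribution by at most $1-\delta$ in total variation. The first family has $n+1$ one-bed wards, equal holding costs, and about $n^7$ decision epochs a day. Some atomic policy costs $O(1)$, and complete overflow costs $\Theta(n)$. A conservative sequence started from complete overflow, or from bounded logits, must pass through cost $\Omega(n^2)$ before it can save more than a fraction $\delta$ of the complete-overflow cost. The second family has three wards, four epochs, and very unequal costs. It gives an arbitrarily large gap for starts near complete overflow, and its barrier also appears in the exact clipped PPO objective. Both results hold for every policy network and patient order. Replacing the "wait" action by an action that ends the epoch removes all such barriers.

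**Managerial Implications:** A policy class can contain good policies that cautious training cannot reach. In our examples, larger networks and more accurate critics do not remove the obstacle, but a small change to the action set does.

## 1. Introduction

When a ward is full, a hospital can keep its patients waiting or overflow them to other wards. The number of joint assignments grows combinatorially with the number of wards. Sun, Dai, and Shi (2024), henceforth SDS, avoid this growth by asking a policy network about one patient at a time. They train the network by PPO, with complete overflow as the baseline initial policy, and report large savings in systems with up to twenty wards.

Two results support the method. Proposition 1 of SDS shows that the PPO surrogate captures the cost change from a small update up to a second-order term. Dai, Wu, and Zhang (2025) show, for finite stochastic processing networks, that atomic policies can be optimal even if they use the same rule at every step. It is natural to hope that these results combine, so that small improvements lead to a good policy. For unrestricted policies in a finite Markov decision process (MDP), an improving path to the optimum is indeed known to exist.

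For the SDS policy class, such a path need not exist. Telling a patient to wait leaves the atomic state unchanged, so the next patient of that class faces the same lottery. A policy can overflow everyone or no one. It cannot randomize between these two plans without sometimes carrying out only part of the overflow. We show that the overflow model can make a partial plan far worse than either complete plan.

### 1.1. Paper Overview and Contribution

1. **A barrier around standard initial policies.** In a family with one-bed wards and many daily epochs, conservative training that never raises cost cannot materially beat complete overflow. A simple atomic policy is cheaper by a factor of order the number of wards (Theorem 1).

2. **A barrier in the PPO objective.** With unequal costs and a start near complete overflow, three wards and four epochs suffice for an unbounded gap. There the conclusion also covers large policy updates, provided they are computed by conservative descent on the exact clipped objective and the cost stays below a high cap (Theorem 2).

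3. **The source of the barrier.** If the atomic action set has a "stop" action in place of "wait," an improving path exists in every hospital. With finite waiting rooms and exact advantages, conservative updates then converge to the optimum (Theorem 3).

Theorems 1 and 2 are the main results. They show that, for this policy class, an argument based on small improving updates cannot give a constant-factor guarantee over all hospitals. They are worst-case constructions, and they make no claim about the calibrated systems in SDS.

## 2. Literature Review

### 2.1. Overflow Management and Atomic Actions

Dai and Shi (2019) formulate the overflow MDP. Feng, Gluzman, and Dai (2021) introduce atomic actions for ride-hailing. Dai and Gluzman (2022) extend PPO (Schulman et al. 2017) to average-cost queueing control. Dai, Wu, and Zhang (2025) establish which optimal values atomic policies can attain. We study whether training can get there. The stop action in Section 6 is essentially their "passing-last" MDP, which they use as a proof device for deterministic policies.

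### 2.2. Landscapes of Policy Optimization

Müller and Montúfar (2022) construct monotone paths to the optimum in finite MDPs. Zeng, Doan, and Romberg (2023) prove that superlevel sets are connected in finite ergodic average-reward MDPs, both for tabular policies and for a class of wide networks. Agarwal et al. (2021) and Bhandari and Russo (2024) give conditions for global convergence. Sequential policies that see all earlier choices can represent every joint distribution (Fu et al. 2022). Atomic policies see earlier placements but not earlier waits.

Restricted policy classes are known to have poor local optima. Examples include Gaussian policies (Tessler, Tennenholtz, and Mannor 2019), independent agents (DeWeese and Qu 2026), and memoryless control under partial observation (Anderson and Montúfar 2026). The forgetting in our Lemma 1 is that of the absent-minded driver of Piccione and Rubinstein (1997).

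We show that this forgetting produces arbitrarily high barriers in the fully observed overflow MDP, around the initial policies used in practice. The long-run setting adds a difficulty: a policy might store a coin flip in the queue lengths and use it the next day. Our bounds hold whatever the policy does at other states.

## 3. Model Formulation

### 3.1. MDP Model

We use the SDS model. Ward $j$ has $N_j$ beds, and its class-$j$ patients arrive according to a Poisson process with a daily periodic rate. A patient enters the primary ward automatically whenever it has an idle bed. Queues are unlimited unless stated otherwise.

**Timing.** Each day has decision epochs $0,\dots,m-1$, where epoch 0 is midnight. Let $I_h$ be the interval after epoch $h$. After the midnight decision, each occupant of ward $j$ is marked for discharge with probability $\mu_j>0$. Marked patients leave that day, after $I_0$, at a time with a ward-specific distribution. For accounting, a *day* starts just after a midnight decision and ends just after the next one.

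**State and cost.** The state records the epoch and, for each ward, the patient count (occupants plus queue) and the number marked. At each epoch, waiting patients may be placed in idle beds along permitted routes. A placement from class $i$ to ward $j$ costs $B_{ij}\ge0$. Each class-$i$ patient left waiting costs $C_i>0$. Let $\gamma(\pi)$ be the long-run average daily cost of a stationary policy $\pi$, starting from an empty hospital.

We use two standard facts. First, the empty state is accessible from every state, and cost grows with the queues. Hence a policy of finite cost has a unique stationary law, and $\gamma$ is the mean daily cost under that law. Second, if nonnegative functions satisfy $PV\le V-f+g$ for a transition kernel $P$, then the long-run mean of $f$ is at most that of $g$. We call this the *comparison theorem* (Meyn and Tweedie 2009, Theorems 14.2.2 and 14.3.7).

### 3.2. Atomic Policies and Conservative Updates

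An *atomic policy* $\kappa$ asks each waiting patient once per epoch. The order may be any function of the state, possibly random. A class-$i$ patient draws "wait" or an open overflow ward from $\kappa(\cdot\mid s,i)$, where $s$ includes the placements made so far.

Our lower bounds also cover the batched version in SDS, which holds $s$ fixed during the epoch and redraws a patient's choice if it is infeasible. We allow $\kappa$ to be an arbitrary function, so every network architecture is included.

An atomic policy is **$\beta$-eager** if a patient with $z\ge1$ open overflow wards waits with probability at most $\beta/(\beta+z)$. Complete overflow is the case $\beta=0$, and the uniform policy is 1-eager. A softmax network whose logits lie in an interval of length $\ln\beta$ is $\beta$-eager.

A sequence of policies is **$\delta$-conservative** if, at every state, the distributions of the joint assignment under consecutive policies are within total variation distance $1-\delta$. This is a weak requirement. For example, keeping all likelihood ratios in $[1-\epsilon,1+\epsilon]$ with $\epsilon<1$ gives $\delta=1-\epsilon$.

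## 4. Why Atomic Policies Cannot Mix Plans

**Lemma 1.** *Suppose that exactly $q\ge2$ patients are waiting, all of one class. Let $K$ be the number that an atomic policy places, and let $w=\mathbb P(K=0)$. Then*
$$\mathbb P(K=1)\ge w(1-w)/q.$$

*Proof.* Let $p$ be the probability that the first patient waits. A wait changes neither the state nor the feasible choices, so $w=p^q$. The first $q-1$ patients wait and the last is placed with probability $p^{q-1}(1-p)\ge w(1-p)$. Finally, $1-w\le q(1-p)$. ∎

Call a policy *undecided* at such a state if $w\in[\delta/3,1-\delta/3]$. By Lemma 1, an undecided policy has
$$\mathbb P(K=1)\ge\frac{2\delta}{9q}.\tag{1}$$

**Lemma 2.** *If a $\delta$-conservative sequence starts with $w\le1/2$ at a state and is never undecided there, then $w<\delta/3$ throughout.*

*Proof.* Initially $w<\delta/3$. One step changes $w$ by at most $1-\delta$, which is less than the length of the undecided interval. ∎

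The same conclusion holds along any path on which $w$ is continuous, such as a gradient flow in the network parameters.

**Star hospitals.** Both constructions have a hub, ward 0, and several one-bed satellites. Overflow is permitted between the hub and each satellite, in both directions. All $\mu_j=1$. The morning proceeds as follows.

| Time | Event |
|---|---|
| $I_1$ | Satellites discharge, and $A\sim\mathrm{Poisson}(\lambda)$ hub patients arrive. |
| Epoch 2 | Waiting hub patients may be placed in satellites. |
| $I_2$ | The hub discharges. Each satellite receives $\mathrm{Poisson}(\rho)$ arrivals, $U$ in total. |
| Epoch 3 | Displaced satellite patients may be placed in the hub. |

If no hub patient is placed, the satellites keep their beds for their own patients. If enough are placed, the hub has an idle bed after its discharges and can take a displaced satellite patient. If some but too few are placed, a satellite is occupied while the hub refills automatically. A displaced patient then has nowhere to go.

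## 5. Lower Bounds

### 5.1. A Barrier Around Standard Initial Policies

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\beta\ge0$. There are constants $\lambda,c>0$ such that, for all large $n$, some hospital with $n+1$ one-bed wards, all $C_j=\mu_j=1$, and $m=n^7+n+3$ has the following properties.*

*(a) Some atomic policy costs at most $\lambda+1$.*

*(b) Complete overflow costs $\gamma_{\rm co}\le\lambda n+O(\log n)$, and every $\beta$-eager policy costs $O(n\log n)$.*

*(c) Let $\kappa_0,\dots,\kappa_T$ be a $\delta$-conservative sequence of atomic policies with $\kappa_0$ $\beta$-eager. If $\gamma(\kappa_t)\le cn^2$ for all $t$, then*
$$\gamma(\kappa_T)\ge(1-\delta)\max\{\lambda n,\gamma_{\rm co}\}.$$

By (b), the cost condition in (c) holds whenever the updates never raise cost. Nothing is assumed about how the updates are computed or how many there are.

**Construction.** Set $\lambda=\ln(4/\delta)$, so that $\mathbb E[A;A\ge2]=(1-\delta/4)\lambda$. Choose $Q$ with
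$$\sum_{q=2}^Q q\,\mathbb P(A=q)\ge(1-\delta/3)\lambda.$$
Take a star with a one-bed hub and $n$ satellites, and set
$$\rho=n^{-5},\qquad B_{0j}=0,\qquad B_{j0}=n^6.$$
A further $A'\sim\mathrm{Poisson}(2\ln n)$ hub patients arrive in $I_{n+2}$. There are no other arrivals or discharges, so each day ends with more than $n^7$ quiet epochs.

The *skip policy* places no one at epoch 2 and uses complete overflow at all other epochs. Appendix A proves the following estimates.

**Lemma 3.** *In this hospital, the skip policy costs at most $\lambda+o(1)$, complete overflow costs at most $\lambda n+O(\log n)$, and $\beta$-eager policies cost $O(n\log n)$ uniformly.*

*Proof of Theorem 1.* Lemma 3 gives (a) and (b). For (c), consider any atomic policy with $\gamma\le n^2$. All $o(1)$ terms below are uniform over such policies.

Call a day *regular* if it starts with no one waiting and with the hub occupied. A day that ends with someone waiting costs at least $n^7$. A day ends with the hub empty only if $A'=0$. Hence the stationary probability of a regular day is at least
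$$1-\gamma/n^7-n^{-2}=1-o(1).$$

On a regular day with $A=q$, the state at epoch 2 is a fixed state $s_q$. In it, the hub holds one marked patient, $q$ hub patients wait, and all satellites are empty. Let $w_q$ be the probability of no placement at $s_q$, for $2\le q\le Q$.

Suppose that $K$ patients are placed at $s_q$. Each occupied satellite then receives an arrival with probability $\rho'=1-e^{-\rho}\sim n^{-5}$. That patient is either moved, at cost $n^6$, or waits at least $n^7$ epochs that day. There are two cases.

- If $K=q$, the day's expected cost is at least $q\rho'n^6$.
- If $1\le K<q$, a waiting hub patient takes the hub bed in $I_2$, so no move is possible. The day's expected cost is at least $\rho'n^7$, which is at least $q\rho'n^6$ for $n\ge Q$.

Together these give
$$\gamma\ge(1-o(1))\,n\sum_{q=2}^Q q\,\mathbb P(A=q)(1-w_q).\tag{2}$$
If the policy is undecided at $s_q$, the second case and (1) give
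$$\gamma\ge(1-o(1))\,\mathbb P(A=q)\frac{2\delta}{9q}\,n^2.\tag{3}$$

Set $c=(\delta/9)\min_{2\le q\le Q}\mathbb P(A=q)/q$. By (3), for large $n$ no policy of cost at most $cn^2$ is undecided at any $s_q$. The initial policy has $w_q\le\beta/(\beta+n)\le1/2$. Lemma 2 therefore gives $w_q<\delta/3$ for $\kappa_T$, and (2) gives
$$\gamma(\kappa_T)\ge(1-o(1))(1-\delta/3)^2\lambda n.$$
Since $(1-\delta/3)^2>1-\delta$ and $\gamma_{\rm co}\le(1+o(1))\lambda n$, part (c) follows. ∎

### 5.2. Three Wards and the Clipped Objective

Theorem 1 uses many wards and epochs. It also assumes a bound on each policy update, which clipping does not enforce (Wang, He, and Tan 2020). The second construction addresses both points.

Let $\mathrm{Adv}_\kappa(s,f)$ be the exact advantage of joint assignment $f$ at state $s$, with negative values being favorable. Up to the factor $m$, the SDS objective for replacing $\kappa$ by $\kappa'$ is
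$$\mathcal L_\kappa(\kappa')=\sum_{h=0}^{m-1}\mathbb E^h_\kappa\max\big\{r\,\mathrm{Adv}_\kappa,\ \mathrm{clip}(r,1-\epsilon,1+\epsilon)\,\mathrm{Adv}_\kappa\big\}.$$
Here $\mathbb E^h_\kappa$ is the stationary expectation at epoch $h$, and $\epsilon\in(0,1]$. The ratio $r$ is the exact likelihood ratio of either the joint assignment or the realized atomic sequence. Note that $\mathcal L_\kappa(\kappa)=0$.

Suppose that $\kappa$ gives every feasible choice positive probability, as a softmax network does. We call $\kappa'$ a **descent update** of $\kappa$ if some $\delta$-conservative sequence of atomic policies leads from $\kappa$ to $\kappa'$ with $\mathcal L_\kappa\le0$ throughout. This models PPO's inner optimization loop. The total change is unrestricted, as is the true cost of the intermediate policies.

**Theorem 2.** *For every $\delta\in(0,1)$ and $R\ge1$, there are numbers $\beta,\Gamma>0$ and a hospital with three wards, four daily epochs, and all $\mu_j=1$, in which every $\beta$-eager policy costs at most $\Gamma/R$ and the following holds.*

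*Let $\kappa_0,\dots,\kappa_T$ be atomic policies of cost at most $\Gamma$, with $\kappa_0$ $\beta$-eager. Suppose that either*

*(a) the sequence is $\delta$-conservative, or*

*(b) each $\kappa_{t+1}$ is a descent update of $\kappa_t$.*

*Then $\kappa_T$ costs at least $R$ times as much as the no-overflow policy.*

**Construction.** Take a star with two satellites, $m=4$, and $\lambda=10^7R/\delta$. The hub has $N$ beds, where $N$ is even and large relative to $\lambda$. There are no further arrivals. Put
$$a=\mathbb P(A=N+1),\qquad M=a^{-2},\qquad H=a^{-4},\qquad\rho=a^4.$$
The costs are
$$C_0=1,\qquad C_1=C_2=H/\rho,\qquad B_{0j}=M,\qquad B_{j0}=0.$$

Let $s^*$ be the following state at epoch 2: the hub is full with exactly one marked patient, two hub patients wait, and both satellites are empty. Put $p^*=\mathbb P(A=1)\,a$. Appendix B proves the next lemma.

**Lemma 4.** *For all large even $N$:*

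*(i) Every stationary policy has finite cost and is in $s^*$ at epoch 2 with stationary probability at least $p^*/2$.*

*(ii) The no-overflow policy costs $O(N)$. For some $\beta\in(0,1]$, every $\beta$-eager policy costs at most $10Hp^*/\lambda$.*

*(iii) For all stationary policies $\pi$ and $\tilde\pi$,*
$$\sum_h\mathbb E^h_\pi[\mathrm{Adv}_\pi^-]\le804\,\gamma(\pi)+4,\qquad\gamma(\tilde\pi)-\gamma(\pi)=\sum_h\mathbb E^h_{\tilde\pi}[\mathrm{Adv}_\pi].$$

*Proof of Theorem 2.* Set $\Gamma=10^{-6}\delta Hp^*$. Then $10Hp^*/\lambda=\Gamma/R$, so Lemma 4(ii) gives the first claim.

*The cost barrier.* If exactly one patient is placed at $s^*$, the hub is full at epoch 3. The occupied satellite receives an arrival with probability at least $\rho/2$, and that patient must wait. The day's expected cost is then at least $H/2$. By (1) and Lemma 4(i), a policy undecided at $s^*$ has
$$\gamma\ge\frac{p^*}2\cdot\frac\delta9\cdot\frac H2>\Gamma.$$

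*The surrogate barrier.* Let $\kappa$ have full support and $\gamma(\kappa)\le\Gamma$. Let $f$ place exactly one patient at $s^*$. Consider the stationary policy $\tilde\pi$ that uses $f$ at $s^*$ and follows $\kappa$ from every other pre-decision state. Let $\tilde p\ge p^*/2$ be its probability of $s^*$.

We have $\gamma(\tilde\pi)\ge\tilde pH/2$, and Lemma 4(iii) gives $\gamma(\tilde\pi)-\gamma(\kappa)=\tilde p\,\mathrm{Adv}_\kappa(s^*,f)$. Hence
$$\mathrm{Adv}_\kappa(s^*,f)\ge H/2-2\Gamma/p^*\ge H/4.$$
The integrand of $\mathcal L_\kappa$ is at least $r\,\mathrm{Adv}_\kappa^+-2\,\mathrm{Adv}_\kappa^-$. Thus any $\kappa'$ undecided at $s^*$ satisfies
$$\mathcal L_\kappa(\kappa')\ge\frac{p^*}2\cdot\frac\delta9\cdot\frac H4-2(804\Gamma+4)>0$$
for large $N$, because $Hp^*\to\infty$.

*The gap.* The initial policy has $w\le1/2$ at $s^*$, and hence $w<\delta/3$ by the cost barrier. In case (a), apply Lemma 2 using the cost barrier. In case (b), apply it to each inner sequence in turn using the surrogate barrier. Either way, $\kappa_T$ has $w<1/2$, so
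$$\gamma(\kappa_T)\ge p^*M/4=\lambda e^{-\lambda}/(4a).$$
Since $1/a$ grows faster than any power of $N$, this exceeds $R$ times the no-overflow cost for large $N$. ∎

**Finite waiting rooms.** Suppose that arrivals to a full queue are lost at no cost. Theorems 1 and 2 still hold if each queue has at least $Q$ places and two places, respectively. Losses preserve the upper bounds on queue lengths in the appendices, and no loss occurs in the transitions used to reach $s_q$ and $s^*$.

## 6. Removing the Barrier

A **stop-rule policy** repeatedly draws either a feasible placement $(i,j)$ or the action "stop," using a distribution that depends on the current state. Stopping ends the epoch, and all remaining patients wait. With $J$ wards, the network has the same input as in SDS and at most $J^2$ outputs.

**Theorem 3.**

*(a) In any hospital, let $\kappa$ be a stop-rule policy of finite cost, and let $\pi$ be any stationary policy with $\gamma(\pi)\le\gamma(\kappa)$. There is a path of stop-rule policies starting at $\kappa$, continuous at each state, along which cost never increases and reaches $\gamma(\pi)$.*

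*(b) Suppose that waiting rooms are finite, and fix $\epsilon\in(0,1)$. From any stop-rule policy of full support, exponential-weights updates with exact advantages and suitable step sizes never raise cost and keep all likelihood ratios in $[1-\epsilon,1+\epsilon]$. After $T$ updates, the optimality gap is $O(\log T/\sqrt T)$, with a constant depending on the hospital, $\epsilon$, and the initial policy.*

Under a stop rule, continuing from a state in mid-epoch is the same as starting the epoch in that state. The atomic process is therefore itself an MDP, and standard tools apply. Appendix C uses the mixing of occupation measures (Müller and Montúfar 2022; Zeng, Doan, and Romberg 2023) and the exponential-weights argument of Even-Dar, Kakade, and Mansour (2009).

## 7. Conclusion

In the hospitals constructed here, a good atomic policy exists, but conservative training cannot reach it from complete overflow without a large rise in cost. The obstacle is that a decision to wait leaves no trace in the state. A stop action removes it at no increase in network size.

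The lower bounds leave some ways out. Training might cross the barrier through a nearly complete change of action distribution in one step, or through a very costly intermediate policy. Theorem 2(b) also does not cover sampling or critic error in the clipped objective. Two questions remain open: whether high barriers can occur with only two wards, and whether they occur with multi-day stays and costs calibrated to a real hospital.

## Appendix A. Proof of Lemma 3

Fix the skip policy or a $\beta$-eager policy. Let $Z$ and $Z'$ be the total numbers waiting at the start and end of a day. Call a quantity *negligible* if it is smaller than every negative power of $n$.

**Drift.** Let $F$ be the event that the day ends with a hub queue and an idle satellite. On $F$, both are present at every quiet epoch. Whenever both are present, the epoch places a hub patient with conditional probability at least $1/(1+\beta)$. At most $n$ such placements are possible. So, given the starting state and the arrivals, for large $n$,
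$$\mathbb P(F)\le\mathbb P\big(\mathrm{Bin}(n^7,1/(1+\beta))\le n\big)\le e^{-n}.$$

We claim that $Z'\le(Z-1)^++\xi$, where
$$\xi=U+(A+A'+1-n)^++(A+A')\mathbf 1_F.$$
Every queue that is nonempty at the start loses a patient during the day, because its ward discharges. This proves the claim on $F$, and also when the day ends with no hub queue. In the remaining case, all $n$ satellites hold patients admitted that day, so $Z'\le Z+A+A'+U-n$.

For large $n$, the conditional means of $\xi$ and $\xi^2$ are at most $1/4$. For $Z\ge1$, this gives
$$\mathbb E[Z'^2\mid\text{start}]\le(Z-1)^2+\tfrac12(Z-1)+\tfrac14\le Z^2-\tfrac34Z.$$
By the comparison theorem, the cost is finite and, in stationarity,
$$\mathbb EZ\le\tfrac43\,\mathbb E[Z'^2;Z=0].\tag{4}$$

Each patient costs at most $m+n^6$ per day, and expected daily arrivals are $O(\log n)$. Hence days with $Z\ge1$ contribute $O(n^7\log n)\,\mathbb EZ$ to $\gamma$.

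**Days with $Z=0$.** Let $K$ be the number placed at epoch 2. Call the day *blocked* if $K\ge1$ and the hub is occupied just before the decision at epoch 3. Put $\chi=\mathbb E[K;Z=0,\text{blocked}]$. Since $U\sim\mathrm{Poisson}(n^{-4})$, we have $\mathbb E[U^2;U\ge2]=O(n^{-8})$. The cost on these days has three parts.

- *Moves into the hub.* Their expected cost is at most $n^6\big(\rho\,\mathbb E[K;Z=0]+O(n^{-8})\big)$.

- *Waiting by satellite patients.* Suppose that $U=1$ and the day is not blocked. Either the patient's own bed is idle, or the hub is idle from epoch 3. In the latter case, the patient is placed at each of the epochs $3,\dots,n+2$ with conditional probability at least $1/(1+\beta)$. Such days contribute $o(1)$ and end with that patient waiting with negligible probability. All other days contribute at most $m(\rho\chi+O(n^{-8}))$.

- *Waiting by hub patients.* Days with $A+A'+U>n/2$ contribute negligibly. On other days, at least $n/2$ satellites stay open from epoch 2 on. An eager policy then keeps each hub patient waiting for at most $2\beta/n$ epochs in expectation, a total of $o(1)$. The skip policy adds at most $\lambda$.

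A final hub queue requires $F$ or $A+A'+U\ge n$. The same case split therefore gives $\mathbb E[Z'^2;Z=0]=O(\rho\chi+n^{-8})$. Using (4) and adding all contributions,
$$\gamma\le n\,\mathbb E[K;Z=0]+\lambda\,\mathbf 1_{\text{skip}}+O(\chi\,n^2\log n)+o(1).\tag{5}$$

For the skip policy, $K=0$. Otherwise $\mathbb E[K;Z=0]\le\lambda$. A blocked day requires an empty hub at the start, or $A>n/2$, or a wait at epoch 2 with at least $n/2$ satellites open. The first event has probability at most $n^{-2}$. Hence
$$\chi\le O(n^{-2})+\frac{2\beta}{n}\,\mathbb EA^2.$$
Substituting in (5), with $\beta=0$ for complete overflow, proves the lemma. ∎

## Appendix B. Proof of Lemma 4

Limits are taken as $N\to\infty$ with $\lambda$ fixed. Note that $\ln(1/a)=(1+o(1))N\ln N$.

### B.1. A Drift Bound for All Policies

At the start of a day, let $b$ be the hub queue and $W$ the total satellite queue. Primes denote values at the end of the day. Define
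$$\Phi=\lceil2b/N\rceil+W,\qquad\zeta=U+(\lceil2A/N\rceil-1)^+.$$
We claim that
$$\Phi'\le(\Phi-1)^++\zeta.\tag{6}$$

Let $V$ be the number of satellite patients moved into the hub at epochs 1 and 2. Then
$$b'\le(b+V+A-N)^+,\qquad W'\le(W-\max\{V,1\})^++U.$$
If $b\ge1$, the hub is full until $I_2$, so $V=0$ and
$$\lceil2b'/N\rceil\le\lceil2b/N\rceil-1+(\lceil2A/N\rceil-1)^+.$$
If $b=0$, then
$$\lceil2b'/N\rceil\le(V-1)^++(\lceil2A/N\rceil-1)^+.$$
Adding the bound on $W'$ proves (6) in both cases.

Define the *height* of a starting state as $Y=1$ if no one waits and the hub has at most $N/2$ patients, and as $Y=2+\Phi$ otherwise. A day with $\zeta=0$ takes height 2 to height 1. From height 1, it leads to the state with $A$ hub patients and empty satellites, whatever the policy. Together with (6), this gives
$$Y'\le\begin{cases}\max\{Y-1,1\},&\zeta=0,\\ Y-1+3\zeta,&\zeta\ge1.\end{cases}\tag{7}$$

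Put $z=a^{-1/10}$. For $i\ge1$, Poisson tail bounds give $\mathbb P(U\ge i)\le(2a^4)^i$ and
$$\mathbb P(A>iN/2)\le(2e\lambda/N)^{iN/2}=a^{i(1/2-o(1))}.$$
Hence $\mathbb Ez^{3\zeta}\le2$ for large $N$, and $\mathbb E\zeta=o(1)$. Apply the comparison theorem and (7) to $z^Y$ and to $Y$. Every stationary policy has finite cost, and its stationary law satisfies
$$\mathbb Ez^Y\le4z,\qquad\mathbb P(Y\ge2)\le3\,\mathbb E\zeta=o(1).\tag{8}$$

Starting from height 1, a day with $A=1$ and $U=0$, followed by a morning with $A=N+1$, leads to $s^*$. This event has probability $(1-o(1))p^*$, which proves (i).

### B.2. Advantages

Let $G_k$ be the cost on day $k$ under $\pi$. Each patient costs at most $5a^{-8}$ per day, and at most $NY$ patients wait at the start. So for large $N$,
$$\mathbb E_sG_1\le a^{-9}Y(s)\le a^{-9}z^{Y(s)}.$$

Run two copies with the same arrivals, and keep them together once they meet. Let $D$ be their larger height while they differ, and let $D=0$ afterward. By (7) and the coalescence from height 1, we have $D'\le D-1+3\zeta$ whenever $D\ge1$. Therefore
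$$\mathbb E[z^{D_k};D_k\ge1]\le(2/z)^kz^{D_0}.$$
Starting one copy in stationarity and using (8) gives
$$|\mathbb E_sG_{k+1}-\gamma(\pi)|\le a^{-9}(2/z)^k\big(z^{Y(s)}+4z\big).\tag{9}$$

Thus the relative value $\bar v(s)=\sum_{k\ge1}(\mathbb E_sG_k-\gamma(\pi))$ exists. It is bounded by a constant times $z^{Y(s)}$, so it is integrable under every policy's stationary law.

Under the stationary law of $\pi$, each of the first 100 terms has mean absolute value at most $2\gamma(\pi)$. By (9), the remaining terms contribute $O(a^{-9}z^{-99})=o(1)$. Hence $\mathbb E|\bar v|\le200\gamma(\pi)+1$.

Let $\mathcal Q(s,f)$ be the expected cost for the rest of the day plus the expected final value of $\bar v$. Then $\mathrm{Adv}_\pi=\mathcal Q-\mathbb E_\pi[\mathcal Q\mid s]$. At each of the four epochs,
$$\mathbb E^h_\pi[\mathrm{Adv}_\pi^-]=\tfrac12\mathbb E^h_\pi|\mathrm{Adv}_\pi|\le\mathbb E^h_\pi|\mathcal Q|\le201\gamma(\pi)+1.$$
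This proves the inequality in (iii).

Under $\tilde\pi$, the expected sum of one day's advantages telescopes to
$$\mathbb E[G_1+\bar v(\text{end})-\bar v(\text{start})]-\gamma(\pi).$$
Stationarity gives the identity in (iii).

### B.3. Costs of the Reference Policies

By (8) and Jensen's inequality, $\mathbb EY\le2$. So hub patients incur holding cost $O(N)$ and overflow cost at most $\lambda M$.

Let $W_3$ be the satellite queue after epoch 3. It cannot grow before the next $I_2$, so the satellite holding cost is at most $4(H/\rho)\mathbb EW_3$. Also,
$$W'\le W_3\le(W-1)^++U.$$
Comparison with the embedded M/D/1 queue of load $2\rho$ gives $\mathbb P(W\ge1)\le2\rho$ and $\mathbb E(W-1)^+=O(\rho^2)$. Days with $W\ge1$ or $U\ge2$ therefore contribute $O(\rho^2)$ to $\mathbb EW_3$, and $O(H\rho)=O(1)$ to cost.

Under no overflow, $W_3=0$ on all other days. This proves the $O(N)$ bound.

Now consider any 0-eager policy. Call a day *blocked* if $W=0$, some $K\in\{1,2\}$ hub patients are placed at epochs 1 and 2, and the hub is full before the decision at epoch 3. When $W=0$ and $U=1$, we can have $W_3>0$ only on a blocked day. Since $U$ is independent of blocking,
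$$\gamma\le8H\,\mathbb P(\text{blocked})+O(M).\tag{10}$$

A blocked day has $b+A-K\ge N$. We bound the two cases separately.

*Case $K=1$.* The other satellite is open at epoch 2, so no hub patient is left waiting. If the hub started with $\ell$ occupants, then $\ell+b+A-1\le N$. This forces $\ell=b=0$ and $A=N+1$. By (8), with probability $1-o(1)$ the previous day started at height 1 and had $\zeta=0$, in which case $\ell$ equals its number of hub arrivals. This case therefore has probability at most $(e^{-\lambda}+o(1))a$.

*Case $K=2$.* Here $b+A\ge N+2$. Under a 0-eager policy, a satellite patient waits after epoch 3 only if the hub is full, and the hub then stays full until the next $I_2$. So $V=0$ on every day, and $b'\le(b+A-N)^+$. Iterating this recursion gives
$$\mathbb P(b+A\ge N+2)\le\sum_{k\ge1}\mathbb P\big(\mathrm{Poisson}(k\lambda)\ge kN+2\big)\le O(a/N)+\sum_{k\ge2}(e\lambda/N)^{kN}=o(a).$$

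Since $M=o(Ha)$ and $e^{-\lambda}a=p^*/\lambda$, inequality (10) gives $\gamma\le9Hp^*/\lambda$ for large $N$.

Finally, fix such an $N$. By (9), for a large fixed $k$, the expected cost on day $k$ from the empty state approximates $\gamma$ uniformly over policies. Couple a $\beta$-eager policy with the 0-eager policy obtained by conditioning its draws on not waiting whenever an overflow bed is open. Until the two disagree, each draw differs with probability at most $\beta$.

Over $k$ days, both the number of draws and the cost are bounded by integrable functions of the arrivals. By dominated convergence, the difference in expected cost tends to zero uniformly as $\beta\to0$. A small enough $\beta$ therefore gives $\gamma\le10Hp^*/\lambda$, which proves (ii). ∎

## Appendix C. Proof of Theorem 3

Write each joint assignment as a list of placements followed by "stop." For a stationary policy of finite cost, let $\nu(s,\alpha)$ be the mean daily number of times that atomic action $\alpha$ is taken at state $s$. Let $s^\alpha$ be the state after placement $\alpha$, and let $P$ be the transition kernel between epochs. Then
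$$\sum_\alpha\nu(s,\alpha)=\sum_{\tilde s}\nu(\tilde s,\text{stop})P(s\mid\tilde s)+\sum_{\tilde s^\alpha=s}\nu(\tilde s,\alpha).\tag{11}$$
The stop actions have total mass one at each epoch, and $\gamma$ is linear in $\nu$. The total mass $|\nu|$ is at most $m(1+\sum_jN_j)$.

**Part (a).** Suppose that $\nu\ge0$ satisfies (11) and this normalization. Take any stop-rule policy proportional to $\nu(s,\cdot)$ wherever that vector is nonzero. Start an epoch from the law given by the first sum on the right of (11).

Each placement removes one idle bed. Downward induction on the number of idle beds therefore shows that the expected visit counts equal $\nu$. So these starting laws are stationary, and the policy has the cost associated with $\nu$.

Let $\nu_0$ and $\nu_1$ belong to $\kappa$ and $\pi$, and put $\nu_t=(1-t)\nu_0+t\nu_1$. At states visited by $\nu_1$ but not by $\nu_0$, first move $\kappa$ linearly to the normalized $\nu_1$. This leaves the cost unchanged. Then follow the normalized $\nu_t$, keeping $\kappa$ at states that $\nu_1$ does not visit. This path is continuous at every state, and its cost is $(1-t)\gamma(\kappa)+t\gamma(\pi)$.

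**Part (b).** Let $v$ be the relative value function of a stop-rule policy $\kappa$, and let $q_j(s)$ be the queue lengths. Define
$$\mathcal D(s,(i,j))=B_{ij}+v(s^{(i,j)})-v(s),$$
$$\mathcal D(s,\text{stop})=\sum_jC_jq_j(s)-\gamma(\kappa)/m+Pv(s)-v(s).$$
Continuing from $s^\alpha$ is the same as starting there, so the Poisson equation reads $\sum_\alpha\kappa(\alpha\mid s)\mathcal D(s,\alpha)=0$. Multiplying (11) by $v(s)$ and summing shows that any policy $\pi$ with measure $\nu$ satisfies
$$\gamma(\pi)-\gamma(\kappa)=\sum_{s,\alpha}\nu(s,\alpha)\mathcal D(s,\alpha).\tag{12}$$

With finite waiting rooms, the hospital empties within a fixed number of days with probability bounded below, uniformly over states and policies. Hence $|\mathcal D|\le\Delta$ for some constant $\Delta$.

Use the update
$$\kappa_{t+1}(\alpha\mid s)=\frac{\kappa_t(\alpha\mid s)\,e^{-\eta_t\mathcal D_t(s,\alpha)}}{\mathcal Z_t(s)},\qquad\eta_t=\frac{\eta}{\sqrt{t+1}},$$
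where $\mathcal Z_t(s)$ normalizes. Each atomic probability changes by a factor within $e^{\pm2\eta\Delta}$, and an epoch has at most $1+\sum_jN_j$ steps. A small enough $\eta$ therefore keeps all likelihood ratios in $[1-\epsilon,1+\epsilon]$.

Jensen's inequality and Hoeffding's lemma give $0\le\ln\mathcal Z_t(s)\le\eta_t^2\Delta^2/2$. At every state,
$$\eta_t\sum_\alpha\kappa_{t+1}\mathcal D_t=-\mathrm{KL}(\kappa_{t+1}\,\|\,\kappa_t)-\ln\mathcal Z_t\le0.$$
By (12), the cost never increases.

Let $\nu^*$ belong to an optimal policy, of cost $\gamma^*$. By (12) again,
$$\sum_{s,\alpha}\nu^*(s,\alpha)\ln\frac{\kappa_{t+1}(\alpha\mid s)}{\kappa_t(\alpha\mid s)}\ge\eta_t\big(\gamma(\kappa_t)-\gamma^*\big)-\tfrac12|\nu^*|\eta_t^2\Delta^2.$$
Summing over $t<T$ and using monotonicity,
$$\gamma(\kappa_T)-\gamma^*\le|\nu^*|\,\frac{\ln(1/\min\kappa_0)+\frac12\Delta^2\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}=O\!\left(\frac{\log T}{\sqrt T}\right).\qquad∎$$
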